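# Which exponential families have a beamsplitter addition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beamsplitter addition turns independent geometric random variables with unknown means $a$ and $b$ into a geometric variable with mean $\eta a+(1-\eta)b$. We find all natural exponential families on the real line that admit a Markov kernel with this property. For any fixed $0<\eta<1$ they are, up to affine maps, the normal, Poisson and binomial families, the gamma families of shape at least $1/2$, and the negative binomial families of shape at least $1$. The two boundary cases are scaled addition of centred Gaussians and the optical beamsplitter. For the negative binomial addition of every real shape $r\ge1$, we also prove Stam and Shannon–Stam inequalities for independent inputs of finite mean.

## I. Introduction and notation

Stam's approach [1] to the entropy power inequality pairs a family of distributions with an operation that preserves it. If $X$ and $Y$ are independent centred Gaussians, then $\sqrt\eta X+\sqrt{1-\eta}\,Y$ is again one, and its variance is the weighted average of theirs.

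Discrete theories have followed this pattern. Yu and Johnson [2] used thinning and summation, which averages the means of Poisson variables. Guha, Shapiro and García-Patrón [3] used beamsplitter addition, which does the same for geometric variables. Johnson and Guha [4] described the latter by generating functions, and obtained a heat equation, a de Bruijn identity and two Fisher informations. Entropy inequalities for it come from quantum optics. They include the inequality of König and Smith [5], the monotonicity theorem of Beigi and Mehrabi [6], and the entropy photon-number inequality, of which a proof is given in the recent preprint [7].

In each case the operation was tailored to the family. In this paper we ask for which families this can be done at all.

Let $\mu$ be a positive measure on $\mathbb R$, not concentrated at one point, and put $L(\theta)=\int e^{\theta x}\mu(dx)$. Assume that the interior $\Theta$ of $\{\theta\in\mathbb R:L(\theta)<\infty\}$ is non-empty. The *natural exponential family* of $\mu$ consists of the laws
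$$Q_\theta(dx)=e^{\theta x}\mu(dx)/L(\theta),\qquad\theta\in\Theta .$$
The mean $\tau=L'/L$ is an increasing analytic bijection from $\Theta$ to an open interval $M$. We write $\psi$ for its inverse and $P_a=Q_{\psi(a)}$ for the member with mean $a$. Throughout, $0<\eta<1$, $\bar\eta=1-\eta$ and $(r)_n=r(r+1)\cdots(r+n-1)$.

**Definition I.1.** A *beamsplitter addition* of transmissivity $\eta$ for the family is a Markov kernel $K$ from $\mathbb R^2$ to $\mathbb R$ such that
$$K(P_a\otimes P_b)=P_{\eta a+\bar\eta b}\qquad\text{for all }a,b\in M. \tag{1}$$
We write $X\boxplus_\eta Y$ for its output on independent inputs $X$ and $Y$.

The kernel may not depend on $a$ or $b$. We often use *completeness*: by uniqueness of Laplace transforms, a function with mean zero under every $P_a\otimes P_b$ vanishes $\mu\otimes\mu$-almost everywhere. In particular, $K$ is unique up to null sets.

The kernels that occur are classical. The gamma case is Kingman's convolution [8]. The negative binomial case amounts to Koornwinder's positivity theorem for Laguerre polynomials [9], [10], [11]. Our main contribution is the converse, which assumes neither steepness nor any form for the support or variance function. The resulting list is a proper part of Morris's class of families with quadratic variance function [12]. Condition (1) is an exact comparison of experiments in Blackwell's sense; see [13] for background, and [14] for the different problem of splitting one observation into independent parts.

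Section II states the classification, Theorem II.2, and the convexity property behind it. Section III builds the negative binomial additions from the geometric one. Section IV gives their information inequalities, including at non-integer shapes, which the quantum results above do not cover. Section V lists open questions, and the remaining sections contain the proofs. An Appendix explains the connection with quantum optics.

## II. Classification of beamsplitter additions

**Example II.1.** The following kernels satisfy (1).

1. *Normal, with fixed variance $\sigma^2$.* Output $\eta X+\bar\eta Y$ plus independent $N(0,2\eta\bar\eta\sigma^2)$ noise.
2. *Poisson.* Thin $X$ by $\eta$, thin $Y$ by $\bar\eta$, and add.
3. *Binomial, with $N$ trials.* Represent $X$ and $Y$ as uniformly shuffled binary strings of length $N$. Independently in each position, copy the first string with probability $\eta$ and otherwise the second. Count the ones.
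4. *Gamma, with shape $r\ge1/2$.* Output
$$\eta X+\bar\eta Y+2U\sqrt{\eta\bar\eta XY},\tag{2}$$
where $U$ is independent and symmetric, and $U^2\sim\mathrm{Beta}(\frac12,r-\frac12)$. For $r=1/2$ take $U=\pm1$.
5. *Negative binomial, with shape $r\ge1$.* Use the kernel of Theorem III.1 below.

The first three claims are immediate, and the fourth is checked in Section VII.

**Theorem II.2.** *Fix $0<\eta<1$. A natural exponential family on $\mathbb R$ has a beamsplitter addition of transmissivity $\eta$ if and only if it is the image of a family in Example II.1 under an invertible affine map.*

*Proof.* See Section VII. ∎

Existence for one $\eta$ therefore implies existence for all. The square of a centred Gaussian is gamma with shape $1/2$, and the geometric is negative binomial with shape $1$. So the two operations whose analogy motivates [3], [4] sit exactly at the two thresholds. The theorem also gives the following characterizations among maximum entropy families.

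**Corollary II.3.**

1. *Let $\mu$ be counting measure on a set of at least two real numbers, with $\Theta\neq\emptyset$. Its family has a beamsplitter addition if and only if the set has two points or is a one-sided infinite arithmetic progression.*
2. *Let $p>0$. The densities on $\mathbb R$ proportional to $e^{-\beta|x|^p}$, $\beta>0$, admit a kernel that preserves the family and averages $\mathbb E|X|^p$ as in (1) if and only if $p\le2$.*

*Proof.* 1) The weights $\binom Nn$, $1/n!$ or $(r)_n/n!$ must become constant after exponential tilting. Comparing the first three weights leaves only $N=1$ and $r=1$.

2) The variable $|X|^p$ is gamma with shape $1/p$, and the sign of $X$ is an independent fair coin. ∎

The main step towards Theorem II.2 is that (1) persists for complex means. Let $T=\{\theta\in\mathbb C:\operatorname{Re}\theta\in\Theta\}$ and $T'=\{\theta\in T:L(\theta)\ne0\}$. Then $\tau$ is meromorphic on $T$. The map $\theta\mapsto Q_\theta$ is holomorphic from $T'$ to the Banach space $\mathcal M$ of complex measures with the total variation norm.

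**Theorem II.4.** *If the family has a beamsplitter addition, then $a\mapsto P_a$ extends to a holomorphic map $\Omega\to\mathcal M$, where $\Omega\supset M$ is a convex open subset of $\mathbb C$, symmetric about $\mathbb R$, and:*

1. *$\tau(T')\subset\Omega$, and $P_{\tau(\theta)}=Q_\theta$ for all $\theta\in T'$;*
2. *$\Omega\setminus\tau(T')$ has no accumulation point in $\Omega$.*

*Proof.* See Section VI. ∎

**Example II.5.** The sixth Morris family, the hyperbolic secant, has $\tau(\theta)=r\tan\theta$ on $|\operatorname{Re}\theta|<\pi/2$. The image is the plane with two vertical rays removed. Theorem II.4 therefore excludes this family for every $r$.

## III. Negative binomial addition

Write $c_n=(r)_n/n!$. The negative binomial law with shape $r$ and mean $a$ is
$$P_a[n]=c_nx^n(1-x)^r,\qquad x=\frac a{r+a},$$
with generating function $(1+a(1-s)/r)^{-r}$. For $j,d\ge0$ and for $0\le j\le\min(m,n)$ respectively, define
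$$\gamma_{j,d}=\frac{(d+1)(r)_{j+d}\,(r-1)_j}{(j+d+1)!\,j!},\qquad q_j(m,n)=\frac{\gamma_{j,m+n-2j}}{c_mc_n}.$$

**Theorem III.1.** *For real $r\ge1$, the numbers $q_j(m,n)$ form a mass function in $j$. The following procedure is the beamsplitter addition of shape $r$. Given inputs $m,n$, draw $J$ from this mass function, apply geometric beamsplitter addition to $m-J$ and $n-J$, and add $J$ to the result.*

*Proof.* See Section VIII. ∎

**Remark III.2.** Let $\ell_n=L_n^{(r-1)}/c_n$ be the normalized Laguerre polynomial. Its mean under $P_a$ is $\sum_nP_a[n]\ell_n(t)=e^{-at/r}$. By completeness, the output $Z$ satisfies
$$\mathbb E[\ell_Z(t)\mid m,n]=\ell_m(\eta t)\,\ell_n(\bar\eta t).$$
For $r=1$ this is the product formula of [4]. That the right side has non-negative coefficients in the basis $\ell_k$ for $r\ge1$ is Koornwinder's theorem [9]. A reduction of that theorem to $r=1$ appears in [11]. We need the explicit mixture for the next section.

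**Example III.3.** On inputs $1,1$, the output equals $1$ with probability $1-2\eta\bar\eta(1+1/r)$. At $\eta=1/2$ and $r=1$ this vanishes, which is the Hong–Ou–Mandel effect [15]. For $\eta=1/2$ and $r<1$ it would be negative.

## IV. De Bruijn identity and Stam inequalities

Fix $r\ge1$ and a negative binomial law $G=P_b$ of shape $r$, and put $\lambda=b/r$. Write $\nabla^+f(n)=f(n+1)-f(n)$ and $\nabla^-f(n)=f(n)-f(n-1)$. The heat flow towards $G$ is the birth–death chain $X_t$, started at $X$, with generator
$$\mathcal Af(n)=\lambda(n+r)\nabla^+f(n)-(1+\lambda)\,n\,\nabla^-f(n).$$

**Definition IV.1.** For $X$ on $\mathbb Z_+$ with mass function $p$, let
$$u_n=(1+\lambda)(n+1)p[n+1],\qquad v_n=\lambda(n+r)p[n].$$
For $0\le\sigma\le1$, define the Fisher information
$$I_\sigma(X)=\sum_{n\ge0}\frac{(u_n-v_n)^2}{\sigma u_n+(1-\sigma)v_n}\in[0,\infty],$$
with the convention $0/0=0$.

When $r=1$ and $\mathbb EX=b$, the endpoints are $I_1=(1+b)J^+$ and $I_0=(1+b)J^-$, where $J^\pm$ are the quantities of [4]. The de Bruijn identity takes the following form, by the standard calculation for a reversible chain.

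**Lemma IV.2.** *If $X$ has finite support, then*
$$D(X\|G)=\int_0^\infty\!\!\int_0^1I_\sigma(X_t)\,d\sigma\,dt .$$

**Theorem IV.3.** *Let $r\ge1$ be real and let $\boxplus_\eta$ be the addition of shape $r$. For independent $X,Y$ on $\mathbb Z_+$ with finite means, and every $\sigma\in[0,1]$,*
$$I_\sigma(X\boxplus_\eta Y)\le\eta I_\sigma(X)+\bar\eta I_\sigma(Y),\tag{3}$$
$$D(X\boxplus_\eta Y\|G)\le\eta D(X\|G)+\bar\eta D(Y\|G).\tag{4}$$

*Proof.* See Section IX, which also proves Lemma IV.2. ∎

For integer $r$, (4) follows from [5], as the Appendix explains. We claim novelty in Theorem IV.3 only for non-integer $r$. The idea of resolving a logarithmic Fisher information into quadratic ones goes back to Lesniewski and Ruskai [16], and is used for bosonic convolution in [6].

## V. Conclusions

We have shown that, among natural exponential families on the line, exactly five types have a beamsplitter addition. The Gaussian and geometric theories occupy the endpoints of the two continuous ranges of shape.

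It would be interesting to classify the families on $\mathbb R^d$. The argument of Section VII uses conformal mapping and does not directly extend. For non-integer $r$, we also leave open an analogue of the entropy photon-number inequality, and monotonicity of relative entropy along equally weighted sums of $n$ independent copies. Inequality (4) gives the latter along powers of two.

## VI. Proof of convexity property, Theorem II.4

We use the identity and monodromy theorems for $\mathcal M$-valued functions, which follow from the scalar versions by applying linear functionals. Since $\tau'>0$ on $\Theta$, the map $P=Q\circ\psi$ is holomorphic near each point of $M$.

*Construction of $\Omega$.* Fix $a_0\in M$. Let $\mathcal C$ be the set of paths $\alpha:[0,1]\to\mathbb C$ starting at $a_0$ along which the germ of $P$ can be analytically continued. It is open among paths from $a_0$ in the uniform norm, since a chain of discs that serves one path serves all nearby paths.

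Take $\alpha,\beta\in\mathcal C$, with germs $F_t^\alpha$ at $\alpha(t)$ and $F_t^\beta$ at $\beta(t)$. The map $(\nu,\nu')\mapsto K(\nu\otimes\nu')$ is bounded and bilinear on $\mathcal M$. Hence
$$R_t(a,b)=K\big(F^\alpha_t(a)\otimes F^\beta_t(b)\big)$$
is an analytic continuation along $(\alpha,\beta)$. By (1), $R_0(a,b)=P_{\eta a+\bar\eta b}$ for real, and hence for complex, $a,b$ near $a_0$. So the identity
$$(\bar\eta\,\partial_a-\eta\,\partial_b)R_t=0$$
holds at $t=0$, and therefore for all $t$. It says that $R_t(a,b)=H_t(\eta a+\bar\eta b)$ for a unique germ $H_t$. The germs $H_t$ continue $P$ along $\eta\alpha+\bar\eta\beta$. Thus $\eta\mathcal C+\bar\eta\mathcal C\subset\mathcal C$.

We deduce that $\mathcal C$ is convex. The set of $s\in[0,1]$ with $s\mathcal C+(1-s)\mathcal C\subset\mathcal C$ contains $0$ and $1$ and is closed under $\eta$-averages, so it is dense. Given any $s\in[0,1]$, choose $s'$ in this set close to $s$, and put $\delta=(s-s')(\alpha-\beta)$. By openness, $\alpha+\delta$ and $\beta+\delta$ lie in $\mathcal C$, and so
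$$s\alpha+(1-s)\beta=s'(\alpha+\delta)+(1-s')(\beta+\delta)\in\mathcal C .$$

Let $\Omega=\{\alpha(1):\alpha\in\mathcal C\}$. This set is open and convex and contains $M$. It is symmetric because $P_{\bar a}=\overline{P_a}$ near $a_0$. Two paths in $\mathcal C$ with the same endpoint are linearly homotopic within $\mathcal C$. By the monodromy theorem they produce the same germ, so $P$ is single-valued on $\Omega$.

*Part 1.* The set $T''=\{\theta\in T':\tau'(\theta)\ne0\}$ is $T$ with a closed discrete set removed, so it is connected. Given a path $\theta_t$ in $T''$ from $\psi(a_0)$, compose $Q$ with the local inverses of $\tau$ at the points $\theta_t$. This continues $P$ along $\tau(\theta_t)$, which proves the claim on $T''$.

If $\theta\in T'\setminus T''$, then $\Omega$ contains a punctured neighbourhood of $\tau(\theta)$, by the open mapping theorem. By convexity it contains $\tau(\theta)$, and $P_{\tau(\theta)}=Q_\theta$ by continuity.

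*Part 2.* For $a\in M$ and a bounded Borel set $A$,
$$\partial_aP_a(A)=\psi'(a)\int_A(x-a)P_a(dx).$$
Choose $A$ so that the integral is non-zero at $a_0$. Both the left side and the integral are holomorphic on $\Omega$, so $\psi'$ extends meromorphically to $\Omega$. Let $E$ be its set of poles.

Any point of $\Omega\setminus E$ lies, together with $a_0$, in a simply connected domain $W\subset\Omega\setminus E$. Extend $\psi$ and $\varphi=\log L\circ\psi$ from $a_0$ to $W$ by integrating $\psi'(a)$ and $\varphi'(a)=a\psi'(a)$. By the identity theorem, for every bounded Borel set $A$,
$$P_a(A)=\int_Ae^{\psi(a)x-\varphi(a)}\mu(dx),\qquad a\in W .$$
Since $P_a$ has finite total variation, $L(\operatorname{Re}\psi(a))<\infty$. The set $\operatorname{Re}\psi(W)$ is open, so it lies in $\Theta$.

Now $1=P_a(\mathbb R)=e^{-\varphi(a)}L(\psi(a))$, so $\psi(a)\in T'$. Also $\tau(\psi(a))=a$ by the identity theorem. Hence $\Omega\setminus E\subset\tau(T')$. ∎

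## VII. Proof of classification, Theorem II.2

Existence of a beamsplitter addition is invariant under affine maps of the line. Exponential tilting of $\mu$ translates $\Theta$ and leaves the family unchanged. Suppose that $K$ satisfies (1). We first obtain a growth bound from the positivity of $K$.

**Lemma VII.1.** *If $\sup\Theta=0$, then $\sup M=\infty$ and $\limsup_{\theta\uparrow0}|\theta|\,\tau(\theta)>0$.*

*Proof.* Let $X\sim P_a$, $Y\sim P_b$ and $Z=X\boxplus_\eta Y$. Completeness gives $\mathbb E[Z\mid X,Y]=\eta X+\bar\eta Y$. By Jensen's inequality,
$$\mathbb Ee^{s\eta X}\;\mathbb Ee^{s\bar\eta Y}\le\mathbb Ee^{sZ}.$$
The right side is finite for $0<s<|\psi(\eta a+\bar\eta b)|$. For those $s$ we must have $\psi(a)+s\eta\le0$. Thus
$$|\psi(a)|\ge\eta\,|\psi(\eta a+\bar\eta b)|.\tag{5}$$
Fix $b$. If $\sup M$ were finite, letting $a\uparrow\sup M$ would send the left side to zero and the right side to a positive limit. So $\sup M=\infty$.

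Put $\theta_n=\psi(b+\eta^{-n})$, so that $\theta_n\uparrow0$. Iterating (5) gives $|\theta_n|\ge\eta^n|\theta_0|$, that is, $|\theta_n|(\tau(\theta_n)-b)\ge|\theta_0|>0$. ∎

*Step 1: the mean map is injective, up to periodicity.* If $\mu$ is carried by an arithmetic progression (the *lattice case*), normalize it so that its atoms are integers whose differences generate $\mathbb Z$.

Suppose $\tau(\theta_1)=\tau(\theta_2)$ with $\theta_1,\theta_2\in T'$. Theorem II.4 gives $Q_{\theta_1}=Q_{\theta_2}$, so $e^{(\theta_1-\theta_2)x}$ is constant $\mu$-almost everywhere. In the non-lattice case this forces $\theta_1=\theta_2$. In the lattice case it forces $\theta_1-\theta_2\in2\pi i\mathbb Z$, and $\tau$ has period $2\pi i$.

Write $\tau(\theta)=h(\zeta)$, where $\zeta=\theta$ in the non-lattice case and $\zeta=e^\theta$ in the lattice case. Let $\mathcal D$ be the range of $\zeta$ as $\theta$ runs over $T$. Then $h$ is meromorphic on $\mathcal D$ and injective away from its poles. It has at most one pole, since two would produce repeated large values. So $h$ is injective.

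*Step 2: the case $\Theta=\mathbb R$.* Here $\mathcal D$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$. By injectivity, $h$ omits an open set near each missing point of the Riemann sphere, so it extends meromorphically there. It is therefore a Möbius map. By conjugation symmetry its pole lies in $\mathbb R\cup\{\infty\}$, and the pole cannot correspond to a real $\theta$. Recall that $\tau$ determines $L$ up to a constant factor, and hence determines the family.

In the non-lattice case the pole is at $\infty$. So $\tau$ is affine and the family is normal.

In the lattice case, a pole at $\infty$ or $0$ gives $\tau(\theta)=x_0\pm ce^{\pm\theta}$ with $c>0$, an affine image of the Poisson family. A pole at $-c<0$ gives
$$\tau(\theta)=x_0+\frac{Ne^\theta}{c+e^\theta}.$$
Here $N$ is the residue of $L'/L$ at $\log c+i\pi$, so it is a positive integer. The family is a translate of a binomial family.

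*Step 3: if $\Theta\ne\mathbb R$, then $\Omega$ is a half-plane.* After reflecting and tilting, assume $\sup\Theta=0$. By Step 1, the rule $\tau(\theta)\mapsto e^\theta$ defines a bounded non-constant holomorphic function on $\tau(T')$. By Theorem II.4(2), its singularities in $\Omega$ are isolated, and hence removable. Liouville's theorem gives $\Omega\ne\mathbb C$.

Being convex, $\Omega$ lies in a half-plane. In particular $\tau$ has no poles, so $T'=T$. By Lemma VII.1, $\Omega$ contains a ray $(b,\infty)$.

We claim that $\Omega=\{\operatorname{Re}a>c\}$ for some real $c$. An open convex set is the intersection of the open half-planes containing it. If the claim fails, one of these has a non-vertical boundary. By symmetry, there are then constants $k,l$ with
$$|\operatorname{Im}a|<k\operatorname{Re}a+l\qquad\text{on }\Omega ,$$
and $k\ge0$ because of the ray. Define
$$g(a)=\begin{cases}(a+l/k)^{\pi/(2\arctan k)},&k>0,\\ e^{\pi a/(2l)},&k=0.\end{cases}$$
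Then $\operatorname{Re}g>0$ on $\Omega$, and $g(a)/a\to\infty$ as $a\to\infty$ through real values.

Apply Harnack's inequality to $\operatorname{Re}g\circ\tau$ in a disc $\{|\theta+\rho|<\rho\}\subset T$. It gives $g(\tau(\theta))=O(1/|\theta|)$ as $\theta\uparrow0$. Since $\tau(\theta)\to\infty$, it follows that $|\theta|\tau(\theta)\to0$. This contradicts Lemma VII.1 and proves the claim.

*Step 4: identifying the family.* By Step 3, $M$ is bounded below. Lemma VII.1, applied to the reflected family, then shows that $\Theta=(-\infty,0)$. So $\mathcal D$ is the left half-plane or the punctured unit disc.

In the second case the singularity of $h$ at $0$ is removable, because $h$ takes values in a half-plane. By the open mapping theorem, the extension is still injective and takes values in $\Omega$. We then add $0$ to $\mathcal D$.

In both cases $h(\mathcal D)$ is simply connected and omits only isolated points of $\Omega$, so it equals $\Omega$. A conformal map from a disc or half-plane onto a half-plane is a Möbius map. Its pole corresponds to $\theta=0$, since $\tau(\theta)\to\infty$ there. Hence, for some $r>0$,
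$$\tau(\theta)=x_0-\frac r\theta\qquad\text{or}\qquad\tau(\theta)=x_0+\frac{re^\theta}{1-e^\theta}.$$
These are translates of the gamma and negative binomial families of shape $r$. It remains to determine which $r$ occur.

*Step 5: the gamma threshold.* The $k$th moment of $P_a$ is $(r)_k(a/r)^k$. Write $u=\eta x$ and $v=\bar\eta y$. Expanding $(\eta a+\bar\eta b)^k$ and using completeness, we find for almost all inputs $x,y$ that
$$\begin{aligned}\mathbb E[Z^k\mid x,y]&=\sum_{i}\binom ki\frac{(r)_k}{(r)_i(r)_{k-i}}u^iv^{k-i}\\&=\sum_j\binom k{2j}\frac{(2j)!\,(uv)^j}{j!\,(r)_j}(u+v)^{k-2j}.\end{aligned}\tag{6}$$
The second equality, read coefficient by coefficient, is the Chu–Vandermonde identity
$${}_2F_1(-i,i-k;r;1)=\frac{(r)_k}{(r)_i(r)_{k-i}}.$$
So the conditional second and fourth moments of $Z-u-v$ are $2uv/r$ and $12u^2v^2/(r(r+1))$. The fourth moment is at least the square of the second, which gives $r\ge1/2$.

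Conversely, for $r\ge1/2$ the variable $U$ in (2) has $\mathbb E(2U)^{2j}=(2j)!/(j!\,(r)_j)$. So the kernel (2) satisfies (6). Gamma laws are determined by their moments, and (1) follows.

*Step 6: the negative binomial threshold.* Put $x=a/(r+a)$ and $y=b/(r+b)$. Condition (1) is equivalent to
$$\sum_{m,n}c_mc_nx^my^n\,\mathbb E[s^Z\mid m,n]=\Delta^{-r}\qquad(0<s\le1),\tag{7}$$
where
$$\Delta=1-(\bar\eta+\eta s)x-(\eta+\bar\eta s)y+sxy .$$
Extracting the coefficient of $xy^n$ gives
$$\mathbb E[s^Z\mid1,n]=(\eta+\bar\eta s)^{n-1}\Big(s+\frac{n+r}r\,\eta\bar\eta(1-s)^2\Big).$$
Let $B_k$ be the $\mathrm{Bin}(n-1,\bar\eta)$ mass function. Then
$$\mathbb P(Z=k+1\mid1,n)=B_k+\frac{n+r}r\,\eta\bar\eta\,(B_{k+1}-2B_k+B_{k-1}).$$
Choose an integer $k=\bar\eta n+\delta$ with $0\le\delta<1$. As $n\to\infty$,
$$\frac{B_{k+1}-2B_k+B_{k-1}}{B_k}=-\frac{1+\delta}{(k+1)\eta}+\frac\delta{(n-k)\bar\eta}=-\frac{1+o(1)}{n\eta\bar\eta}.$$
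Thus $\mathbb P(Z=k+1\mid1,n)/B_k\to1-1/r$, which forces $r\ge1$. Existence for $r\ge1$ is Theorem III.1, proved next. ∎

## VIII. Proof of mixture representation, Theorem III.1

Let $\mathcal H$ be the space of real polynomials in $z=(z_1,z_2)$, with orthonormal basis $e_{m,n}=z_1^mz_2^n/\sqrt{m!\,n!}$. Multiplication by $z_i$ is adjoint to $\partial_i=\partial/\partial z_i$.

A $2\times2$ matrix $g$ acts by $\pi(g)p(z)=p(zg)$, and $\pi(gh)=\pi(g)\pi(h)$. If $g$ has eigenvalues $\xi_1,\xi_2$, then its trace on homogeneous polynomials of degree $d$ is $\operatorname{tr}_d\pi(g)=\sum_{i=0}^d\xi_1^i\xi_2^{d-i}$.

The classical expansion of Gegenbauer polynomials in Chebyshev polynomials $U_d$ [17, §18.18(iv)] states that
$$(1-2\chi t+t^2)^{-r}=\sum_{j,d\ge0}\gamma_{j,d}\,t^{2j+d}U_d(\chi).$$
Taking $t^2=\det g$ and $2\chi t=\operatorname{tr}g$ gives the power series identity
$$\det(I-g)^{-r}=\sum_{j,d\ge0}\gamma_{j,d}(\det g)^j\operatorname{tr}_d\pi(g),\tag{8}$$
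a rank-two case of the Faraut–Korányi expansion [18].

For operators $B_j$ on $\mathcal H$ indexed by $j$, write
$$[B_j]_{m,n}=\sum_jq_j(m,n)\,\langle e_{m-j,n-j},B_je_{m-j,n-j}\rangle .$$
Let $\Lambda=\operatorname{diag}(x,y)$. Substituting $g=\Lambda h$ in (8) yields, for any real $2\times2$ matrix $h$,
$$\sum_{m,n}c_mc_nx^my^n\big[(\det h)^j\pi(h)\big]_{m,n}=\det(I-\Lambda h)^{-r}.\tag{9}$$
The choice $h=I$ shows that $\sum_jq_j(m,n)=1$. The weights are non-negative because $r\ge1$.

Now put
$$w=(\sqrt\eta,\sqrt{\bar\eta})^{\mathsf T},\qquad z_w=w_1z_1+w_2z_2,\qquad\partial_w=w_1\partial_1+w_2\partial_2 .$$
The operator $\hat N=z_w\partial_w$ is symmetric. Rotating coordinates shows that its eigenvalues in degree $d$ are $0,\dots,d$, and that
$$s^{\hat N}=\pi(S),\qquad S=I-(1-s)ww^{\mathsf T}.$$
By the spectral theorem, the formula
$$Kf(m,n)=\mathbb E[f(Z)\mid m,n]:=\big[f(\hat N+j)\big]_{m,n}\tag{10}$$
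defines a Markov kernel with $0\le Z\le m+n$.

Since $\det S=s$ and $\det(I-\Lambda S)=\Delta$, equation (9) with $h=S$ is (7). So $K$ is the addition of shape $r$. For $r=1$ only $j=0$ contributes, and by uniqueness (10) is then geometric beamsplitter addition. For general $r$, (10) is therefore the stated mixture. ∎

## IX. Proof of Stam inequalities, Theorem IV.3

We first prove a pointwise gradient estimate. Subscripts $1,2$ indicate which argument an operator acts on, and $k$ denotes the output variable.

**Lemma IX.1.** *Let $r\ge1$, $f:\mathbb Z\to\mathbb R$ and $F=Kf$. Put $\omega^-(k)=k$ and $\omega^+(k)=k+r$. For either choice of sign, at every $(m,n)\in\mathbb Z_+^2$,*
$$\omega^\pm(m)\nabla_1^\pm F+\omega^\pm(n)\nabla_2^\pm F=K(\omega^\pm\nabla^\pm f),\tag{11}$$
$$\frac{\omega^\pm(m)}\eta(\nabla_1^\pm F)^2+\frac{\omega^\pm(n)}{\bar\eta}(\nabla_2^\pm F)^2\le K\big(\omega^\pm(\nabla^\pm f)^2\big).\tag{12}$$
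*Terms with zero weight are read as zero.*

*Proof.* We claim that
$$m\nabla_1^-F=\sqrt\eta\,\big[(z_1\partial_w+j\sqrt\eta)\,\nabla^-f(\hat N+j)\big]_{m,n},\tag{13}$$
$$(m+r)\nabla_1^+F=\sqrt\eta\,\big[(\partial_1z_w+(j+r-1)\sqrt\eta)\,\nabla^+f(\hat N+j)\big]_{m,n}.\tag{14}$$
For fixed $m,n$, these identities are linear in finitely many values of $f$. So it suffices to take $f(k)=s^k$ with $0<s\le1$. We compare generating functions, formed with the weights $c_mc_nx^my^n$.

Use (7), the relation $(m+r)c_m=(m+1)c_{m+1}$, and the fact that $\Delta$ is affine in $x$. The left side of (14) then has generating function
$$R:=\big((1-x)\partial_x-r\big)\Delta^{-r}=r\eta(s-1)(1-y)\Delta^{-r-1},$$
and the left side of (13) has generating function $xR$.

For the right sides, let $\iota=(1,0)^{\mathsf T}$. Direct inversion gives
$$w^{\mathsf T}(I-\Lambda S)^{-1}\iota=\sqrt\eta\,(1-y)/\Delta .\tag{15}$$
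Differentiate (9) at $\varepsilon=0$ with $h=(I+\varepsilon\iota w^{\mathsf T})S$. This shows that $[(z_1\partial_w+j\sqrt\eta)s^{\hat N+j}]_{m,n}$ has generating function
$$r\Delta^{-r}xs\,w^{\mathsf T}(I-\Lambda S)^{-1}\iota .$$
Multiplying by $\sqrt\eta\,(1-1/s)$ and using (15) gives $xR$, which proves (13).

Next differentiate (9) with $h=(I+\varepsilon w\iota^{\mathsf T})S$, and add $r\sqrt\eta$ times (7). This shows that $[(z_w\partial_1+(j+r)\sqrt\eta)s^{\hat N+j}]_{m,n}$ has generating function
$$r\Delta^{-r}\iota^{\mathsf T}\big(I+S(I-\Lambda S)^{-1}\Lambda\big)w=r\Delta^{-r}\iota^{\mathsf T}(I-S\Lambda)^{-1}w .$$
The last scalar is (15) transposed. Multiplying by $\sqrt\eta\,(s-1)$ gives $R$. Since $\partial_1z_w=z_w\partial_1+\sqrt\eta$, this proves (14). The analogues of (13) and (14) for the second input follow by symmetry.

Now fix $m,n$. Consider $\mathcal H^3$-valued functions of $j$, with the inner product weighted by $q_j(m,n)$. Write $e=e_{m-j,n-j}$ and $\phi=\nabla^-f(\hat N+j)e$, and set
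$$\alpha_1=(\partial_1e,\sqrt j\,e,0),\qquad\alpha_2=(\partial_2e,0,\sqrt j\,e),\qquad\beta=(\partial_w\phi,\sqrt{j\eta}\,\phi,\sqrt{j\bar\eta}\,\phi).$$
The vectors $\alpha_1,\alpha_2$ are orthogonal, with squared norms $m$ and $n$. By (10),
$$\|\beta\|^2=K\big(\omega^-(\nabla^-f)^2\big),\qquad\langle\sqrt\eta\,\alpha_1+\sqrt{\bar\eta}\,\alpha_2,\beta\rangle=K(\omega^-\nabla^-f).$$
By (13) and its analogue,
$$m\nabla_1^-F=\sqrt\eta\,\langle\alpha_1,\beta\rangle,\qquad n\nabla_2^-F=\sqrt{\bar\eta}\,\langle\alpha_2,\beta\rangle .$$
Adding these gives (11), and Bessel's inequality gives (12), for the minus sign.

For the plus sign, take $\phi=\nabla^+f(\hat N+j)e$. In the three vectors, replace $\partial_1,\partial_2,\partial_w$ by $z_1,z_2,z_w$, and replace $j$ under the square roots by $j+r-1\ge0$. Then $\alpha_1,\alpha_2$ are orthogonal with squared norms $m+r$ and $n+r$. The same argument applies, using (14) and $\partial_wz_w=\hat N+1$. ∎

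*Proof of (3).* Define
$$\Gamma f=\sigma(1+\lambda)\,\omega^-(\nabla^-f)^2+(1-\sigma)\lambda\,\omega^+(\nabla^+f)^2 .$$
For $X$ of finite mean and bounded $f$, write $g_n=\nabla^+f(n)$. Then
$$\mathbb E[-2\mathcal Af(X)-\Gamma f(X)]=\sum_n\big(2(u_n-v_n)g_n-(\sigma u_n+(1-\sigma)v_n)g_n^2\big).$$
Maximizing term by term, with finitely many $g_n$ non-zero, shows that
$$I_\sigma(X)=\sup_{f\text{ bounded}}\mathbb E[-2\mathcal Af(X)-\Gamma f(X)].\tag{16}$$

Let $Z=X\boxplus_\eta Y$, which has finite mean. Take $f$ bounded, so that $F=Kf$ is bounded too. Lemma IX.1 gives
$$K\mathcal Af=(\mathcal A_1+\mathcal A_2)F,\qquad K\Gamma f\ge\Gamma_1F/\eta+\Gamma_2F/\bar\eta .$$
Evaluating at $(X,Y)$ and taking expectations,
$$\begin{aligned}\mathbb E[-2\mathcal Af(Z)-\Gamma f(Z)]\le{}&\eta\,\mathbb E\big[-2\mathcal A_1(F/\eta)-\Gamma_1(F/\eta)\big]\\&+\bar\eta\,\mathbb E\big[-2\mathcal A_2(F/\bar\eta)-\Gamma_2(F/\bar\eta)\big].\end{aligned}$$
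Condition on $Y$ in the first term and on $X$ in the second. By independence and (16), the right side is at most $\eta I_\sigma(X)+\bar\eta I_\sigma(Y)$. Taking the supremum over $f$ proves (3). ∎

We use standard facts about the linear birth–death chain $X_t$ (see [19]). It is irreducible, non-explosive and reversible with respect to $G$, and it preserves finiteness of the mean. Its probability generating function $\Phi$ is determined by its initial value and the equation
$$\partial_t\Phi=(s-1)\big((\lambda s-1-\lambda)\partial_s\Phi+b\,\Phi\big).$$
Substitution shows that the chain carries $P_a$ to $P_{b+e^{-t}(a-b)}$ in time $t$.

*Proof of Lemma IV.2.* Let $h_t$ be the density of $X_t$ with respect to $G$. By reversibility, $0\le h_t\le\max h_0$ and $\partial_th_t=\mathcal Ah_t$. By ergodicity, $h_t\to1$ pointwise.

Since $\mathcal Ah_t(n)=O(1+n)$ uniformly in $t$, we may differentiate under the sum and sum by parts. For $\varepsilon>0$ this gives
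$$-\frac d{dt}\sum_nG[n](h_t+\varepsilon)\log(h_t+\varepsilon)=\sum_n\lambda(n+r)G[n]\,\nabla^+h_t\;\nabla^+\log(h_t+\varepsilon).$$
The terms on the right are non-negative. As $\varepsilon\downarrow0$ they increase to $(u_n-v_n)\log(u_n/v_n)$, by detailed balance, where $u_n,v_n$ are formed from $X_t$. Integrate over $t\in(0,\infty)$ and let $\varepsilon\downarrow0$. The lemma follows from monotone convergence and the identity
$$(u-v)\log\frac uv=\int_0^1\frac{(u-v)^2}{\sigma u+(1-\sigma)v}\,d\sigma .\qquad∎$$

*Proof of (4).* Run the chains $X_t$ and $Y_t$ independently. The two kernels producing $(X\boxplus_\eta Y)_t$ and $X_t\boxplus_\eta Y_t$ agree on every pair of negative binomial inputs. By completeness they are equal.

If $X$ and $Y$ have finite support, so does $X\boxplus_\eta Y$. Apply (3) to $X_t$ and $Y_t$, integrate over $\sigma$ and $t$, and use Lemma IV.2 to obtain (4).

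In general, condition $X$ and $Y$ to be at most $n$, and let $n\to\infty$. The input relative entropies converge to $D(X\|G)$ and $D(Y\|G)$, and the output laws converge in total variation. Lower semicontinuity of relative entropy completes the proof. ∎

## Appendix

This Appendix interprets the results in quantum terms. It is not used in the proofs.

*A. Gibbs states.* Let $H$ be a non-scalar Hamiltonian with discrete spectrum. Let $\mu$ count its eigenvalues with multiplicity, and assume $\Theta\ne\emptyset$. Write $\rho_a$ for the Gibbs state of mean energy $a$.

A channel taking every $\rho_a\otimes\rho_b$ to $\rho_{\eta a+\bar\eta b}$ yields a kernel satisfying (1): prepare the maximally mixed states on the two given eigenspaces, apply the channel, and measure $H$. Conversely, a kernel yields such a channel by measuring and re-preparing. So Theorem II.2 decides which Hamiltonians admit such a channel. By Corollary II.3, those with simple spectrum are exactly the two-level system and the harmonic oscillator, up to affine changes of energy.

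*B. Integer shapes.* For integer $r$, the $n$-photon subspace of $r$ bosonic modes has dimension $c_n$. Associate with $X$ the mixture, with weights $p_X[n]$, of the maximally mixed states on these subspaces. These mixtures are exactly the $U(r)$-invariant states, and negative binomial laws correspond to thermal states.

A beamsplitter applied mode by mode preserves both classes. By uniqueness, it induces the addition of shape $r$. Moreover, $D(X\|G)$ is an affine function of $\mathbb EX$ minus the von Neumann entropy of the state. Hence for integer $r$, inequality (4) is the König–Smith inequality $S(\rho_Z)\ge\eta S(\rho_X)+\bar\eta S(\rho_Y)$ of [5], restricted to these states.
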